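# Self-Calibrating Losses: Removing Overconfidence Without Posterior Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Focal loss and Focal Calibration Loss offset overconfidence by distorting the posterior. The distortion is fixed by the loss, while the overconfidence varies with the model, the sample size and the task, so these losses must be retuned for each setting. We ask whether one per-example loss can serve all settings. We study well-specified $K$-class softmax models that are linear in $m$ parameters and trained on $n$ examples, with sub-Gaussian features, smoothly distributed true logits and small $m/n$. Here cross-entropy needs a post-hoc temperature of $1+\Theta(m/n)$. Our main result is a sharp threshold. For $K\ge4$ and every $\varepsilon>0$, a single smooth, label-symmetric, *strictly proper* loss brings the optimal temperature within $\varepsilon m/n$ of one on the whole problem class, without knowledge of $m$, $n$ or the problem. A variant is underconfident on every problem in the class. For $K\le3$ this is impossible: on one explicit family of problems, every such loss is overconfident by at least a universal multiple of $m/n$. For $K\ge4$ the cancellation necessarily costs a constant factor in excess risk. Both the threshold and the cost disappear, for last layers with Gaussian-smoothed features, if the loss may also read the mean logit, which the softmax discards.

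## 1. Introduction

When a classifier's probabilities drive decisions, they should match the frequencies observed on new data. Models trained with cross-entropy (CE) usually overstate them. The standard repair divides the logits by a temperature fitted on held-out examples (Guo et al., 2017). In-training calibration aims to make that step unnecessary by choosing a better loss.

The prevailing approach gives up propriety. Focal loss has an underconfident population optimum, which can offset the overconfidence caused by overfitting (Mukhoti et al., 2020; Komisarenko and Kull, 2024). Liang et al. (2024) add a Brier term with weight $\lambda$, obtaining Focal Calibration Loss (FCL), and prove that its posterior distortion is $O(1/\lambda)$ for interior posteriors. They also find that the useful value of $\lambda$ changes sharply between settings, in a way their population theory does not predict. This leaves a basic question open: *can any one loss transfer across settings, with no validation data and no knowledge of how much the model overfits?*

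There is a natural reason to expect a negative answer. A loss that is right when data are plentiful cannot distort the posterior, and without distortion it seems to have nothing to set against overfitting. We show that this reasoning fails once there are four classes. Overfitting acts like an additional term in the objective. Its size is set by the model and the sample, but its shape is set by the gradients of the loss, and that shape can be designed. Our losses have the form

$$
\ell(z,y)=\underbrace{-\log q_y(z)}_{\text{cross-entropy}}\;\underbrace{-\;\Psi(z)-\frac{\partial_y\Psi(z)}{q_y(z)}}_{\text{corrugation}},\qquad q(z)=\operatorname{softmax}(z),\tag{1}
$$

where $\Psi$ is an explicit function that is small and oscillates rapidly. We establish the following.

1. **A finite-sample law.** For smooth proper losses, convex or not, the leading bias in the logit scale is governed by the model's leverage and by a matrix field that depends only on the loss (Theorem 2, Corollary 3).
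2. **Existence for $K\ge4$.** A strictly proper loss of the form (1) cancels this bias to any prescribed relative accuracy, uniformly over a nonparametric class of problems. It can also reverse the sign of the bias (Theorem 4). On symmetric Gaussian mixtures the guarantee extends to the full calibration error (Corollary 5).
3. **Impossibility for $K\le3$.** No smooth, label-symmetric, strictly proper loss does the same with two or three classes (Theorem 6).
4. **The price, and its removal.** A loss of the probabilities must give up statistical efficiency to calibrate itself (Proposition 7). A loss of the raw logits need not, for any $K\ge2$ (Theorem 8).

These are results about the leading order in $m/n$ for models that are linear in their parameters. They do not cover interpolating networks, and we report no experiments.

## 2. Related work

**In-training calibration objectives.** Focal loss preserves the Bayes decision but is improper (Charoenphakdee et al., 2021). Komisarenko and Kull (2024) factor it into a proper loss and a map resembling temperature scaling, and explain its success by the cancellation of that map against the generalization gap. AdaFocal adjusts the loss using validation feedback (Ghosh et al., 2022). Other objectives normalize the logits (Wei et al., 2022), penalize them (Beck et al., 2026), or vary the curvature of a proper score (Sarkar, 2026). We seek a guarantee that holds for one loss across sample sizes and problems.

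**Overconfidence under proper losses.** Błasiok et al. (2023) characterize calibration by the absence of post-processing gains in population loss. Empirical minimizers need not have that property. Sur and Candès (2019) describe the inflation of high-dimensional logistic regression. The closest result is that of Bai et al. (2021), who prove overconfidence of order $m/n$ for binary logistic regression with Gaussian features and small $m/n$. They also obtain underconfidence at some confidence levels, by changing the link that generates the data. We keep the softmax link, allow non-Gaussian features and any $K$, and determine what the choice of loss can achieve.

**Corrections without a calibration set.** Heuristic shrinkage (Copas, 1983; van Houwelingen and le Cessie, 1990) uses the parameter count, and bias-reducing penalties (Firth, 1993) use the information matrix. Recent methods use high-dimensional asymptotics (Li and Sur, 2025; Sterzinger, 2026). These corrections draw on information about the whole sample or the model, which a fixed per-example loss does not receive.

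## 3. Preliminaries

**Setting.** Let $k=K-1$, $V=\{z\in\mathbb R^K:\sum_jz_j=0\}$ and $e_{ij}=e_i-e_j$. Functions on $V$ are extended to $\mathbb R^K$ by invariance under common shifts of the coordinates. CE is $\ell_0(z,y)=-\log q_y(z)$. Its gradient is $q-e_y$ and its Hessian is
$$J(z)=\sum_{i<j}q_iq_j\,e_{ij}e_{ij}^\top .$$

An input is a random linear map $X:\mathbb R^m\to V$, and a parameter $\theta$ produces logits $X\theta$. For $M\ge1$, the class $\mathcal P(M)$ contains all laws of $(X,Y)$, in all dimensions $m$, that satisfy the following conditions.

- **(P1)** $Y\mid X\sim q(Z)$, where $Z=X\theta^*$ and $1/M\le|\theta^*|\le M$.
- **(P2)** For every unit vector $u$, $|Xu|$ has sub-Gaussian norm at most $M$, and $\mathbb E|Xu|^2\ge1/M$.
- **(P3)** For every unit $u$ and Borel $A\subset V$, $\mathbb E[|Xu|^2\mathbf 1\{Z\in A\}]\le M\operatorname{vol}(A)$. If $F$ is a product of two or three factors $\langle a_j,Xu_j\rangle$ with unit $a_j,u_j$, then $|\mathbb E[Fe^{i\langle\xi,Z\rangle}]|\le M/(1+|\xi|^2)$ for all $\xi\in V$.

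Condition (P3) asks that the true logits be smoothly distributed. The main example is a last layer: $\theta$ is a linear map $W:\mathbb R^d\to V$, the logits are $Wx$, and $m=kd$. Call the features *smoothed* if $x$ is the sum of a sub-Gaussian vector and an independent $N(0,\sigma_0^2I)$ vector, for a fixed $\sigma_0>0$. Suppose also that the $k$ singular values of $W^*$ are bounded above and below. Conditioning on the first summand then verifies (P3), with $M$ independent of $d$.

**Losses.** A loss is *smooth* if it is $C^4$ in the logits with bounded derivatives of orders two to four. It is *label-symmetric* if relabeling the classes leaves it unchanged. It is *strictly proper* if, for each interior posterior $\eta$, the sum $\sum_y\eta_y\ell(z,y)$ is minimized exactly where $q(z)=\eta$. Stationarity at that point, and its derivative, give
$$\sum_yq_y\nabla\ell=0,\qquad\sum_yq_y\nabla^2\ell=\sum_yq_y\,\nabla\ell\,\nabla\ell_0^\top.\tag{2}$$

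Let $R$ and $R_n$ be the population and empirical risks of $\ell$, and let $R_0$ be the population risk of CE. A smooth loss is *regular* on a set of problems if $R(\theta)-R(\theta^*)\ge c|\theta-\theta^*|^2$ for $|\theta|\le2M$, with a common $c>0$. CE is regular on $\mathcal P(M)$ (Section S1). We write $\hat\theta$ for any minimizer of $R_n$ on this ball.

**Calibration.** The optimal test temperature, the excess log loss and the calibration error are
$$T=\arg\min_{T'>0}R_0(\hat\theta/T'),\qquad\mathcal E=R_0(\hat\theta)-R_0(\theta^*),\qquad\mathrm{Cal}=\mathbb E\big\|\hat q-\mathbb E[e_Y\mid\hat q]\big\|_1 .$$
Here $\hat q=q(X\hat\theta)$, and expectations are over a fresh example. We call the model overconfident if $T>1$ and underconfident if $T<1$. The population top-label ECE is at most $\mathrm{Cal}$.

**Regime.** Put $\kappa=m/n$. A statement holds *for small $\kappa$* if there are $\kappa_0>0$, $n_0$ and $C$ such that, whenever
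$$n\ge n_0\qquad\text{and}\qquad\sqrt n\log^2n\le m\le\kappa_0n,$$
it holds for every minimizer $\hat\theta$ with probability at least $1-C/\log^2n$. These constants may depend on $K$, $M$, the loss and the tolerances in the statement, but not on the individual problem. The lower bound on $m$ lets a bias of order $\kappa$ exceed sampling fluctuations of order $n^{-1/2}$.

We write $A\approx B$ if $|A-B|\le C(\kappa^{4/3}+n^{-1/2}\log n)$ for small $\kappa$. This error can be made any desired fraction of $\kappa$ by decreasing $\kappa_0$ and increasing $n_0$.

## 4. Corrugated cross-entropy

### 4.1 Objective

Write $\mathsf D=z\cdot\nabla$ for the derivative along logit scaling. The construction has four ingredients:

- a target $\tau\in[-1,1]$, the fraction of CE's overconfidence to be kept;
- radii $\delta\le1/2$ and $\rho\ge2$, with a smooth radial cutoff $\chi:V\to[0,1]$ that equals one on $2\delta\le|z|\le\rho$, vanishes outside $\delta\le|z|\le2\rho$, and has $|\mathsf D\chi|$ bounded by an absolute constant;
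- a smooth, even, 1-periodic, mean-zero function $\Phi$ with $\int_0^1(\Phi'')^2=1$ and $\Phi''\ge-\nu$;
- a frequency $\omega\ge1$.

Such a $\Phi$ exists for every $\nu>0$. Take $\Phi''=(\psi-1)/\|\psi-1\|_2$, where $\psi\ge0$ is a sufficiently narrow even periodic bump with integral one.

With $S_{ij}=1/q_i+1/q_j$, the loss is (1) with
$$
\begin{aligned}
a_{ij}(z)&=\frac{12\rho^2}{|z|^2}-(1-\tau)\int_0^12s\,(q_i+q_j)(sz)\,ds,\qquad b_{ij}=\frac{\chi\sqrt{a_{ij}}}{S_{ij}},\\
\Psi(z)&=\omega^{-2}\sum_{i<j}b_{ij}(z)\,\Phi\big(\omega(z_i-z_j)\big).
\end{aligned}\tag{3}
$$
On the support of $\chi$ we have $a_{ij}\ge1$, so $b_{ij}$, extended by zero, is smooth.

### 4.2 What the corrugation changes

For any loss, define the *overfitting field*
$$N(z)=\sum_yq_y(z)\,\big(1+\tfrac12\mathsf D\big)\big[\nabla\ell(z,y)\nabla\ell(z,y)^\top\big].\tag{4}$$
It measures how fast the squared gradient of $z\mapsto\ell(sz,y)$ grows with the scale $s$. Informally, a model that can exploit more gradient noise at a larger scale will choose a larger scale. For CE, $N=J$.

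The corrugation is small, but its gradient is not. Averaging the square of that gradient over the oscillation replaces $\nabla\ell\nabla\ell^\top$ by
$$\bar Q_y=\nabla\ell_0\nabla\ell_0^\top+\sum_{i<j}\frac{b_{ij}^2\,(e_{ij})_y^2}{q_y^2}\,e_{ij}e_{ij}^\top .$$

**Proposition 1 (Propriety and the averaged field).** *The loss defined by (1) and (3) is smooth and label-symmetric, and $\sup|\ell-\ell_0|=O(1/\omega)$. If $\nu$ is small enough and then $\omega$ is large enough, it is strictly proper, with conditional regret at least $\frac12\mathrm{KL}(\eta\,\|\,q)$. Moreover,*
$$\bar N:=\sum_yq_y(1+\tfrac12\mathsf D)\bar Q_y=\tau J\qquad\text{on }2\delta\le|z|\le\rho .$$

## 5. Theoretical analysis

Core Result 1 connects the field $N$ to the trained model. Core Result 2 determines when its effect can be cancelled. Core Result 3 concerns the cost of doing so. The proofs are in Sections S1–S5.

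### 5.1 Core Result 1: the finite-sample law of the logit scale

Put
$$\Delta=\hat\theta-\theta^*,\qquad H=\nabla^2R(\theta^*),\qquad g=X^\top\nabla\ell(Z,Y),\qquad\Lambda=XH^{-1}X^\top .$$
The matrix $\Lambda$ is the leverage of an example. Let $H_0,\Lambda_0$ be the corresponding quantities for CE, and let $I_0=\langle\theta^*,H_0\theta^*\rangle$. On $\mathcal P(M)$, $I_0$ is bounded above and below by positive constants. Write $P_n$ for the sample average and $L=\log(e/\kappa)$. Derivatives of losses inside expectations are evaluated at $(Z,Y)$.

**Theorem 2 (Second-order expansion).** *Let $\ell$ be regular, and let $v$ and $\Gamma$ be a deterministic vector and matrix of bounded norm. For small $\kappa$:*

*(a) $|\Delta|\le C\sqrt{\kappa L}$ and $|\Delta+H^{-1}P_ng|\le C\kappa L^2$;*

*(b) $\langle\Delta,\Gamma\Delta\rangle\approx n^{-1}\,\mathbb E\langle H^{-1}g,\Gamma H^{-1}g\rangle$;*

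*(c) $\langle v,\nabla R(\hat\theta)\rangle\approx n^{-1}\,\mathbb E[(Xv)^\top\nabla^2\ell\,\Lambda\nabla\ell]$.*

**Corollary 3 (Scale bias).** *For a regular loss,*
$$\langle\hat\theta,\nabla R(\hat\theta)\rangle\approx\frac1n\,\mathbb E\operatorname{tr}[\Lambda N(Z)],\qquad I_0(T-1)\approx\langle\hat\theta,\nabla R_0(\hat\theta)\rangle.\tag{5}$$
*For CE this gives $T-1\approx\kappa/I_0$, and moreover $\mathcal E\approx\kappa/2$.*

The first quantity in (5) is the slope of the test risk in the logit scale. The unknown features of the problem enter only as weights on $N$. A loss whose field vanishes after local averaging therefore has no need to know those weights.

### 5.2 Core Result 2: self-calibration is possible exactly when $K\ge4$

**Theorem 4 (Self-calibrating proper losses).** *Let $K\ge4$, $M\ge1$, $\tau\in[-1,1]$ and $\varepsilon\in(0,1)$. There is a smooth, label-symmetric, strictly proper loss with $\sup|\ell-\ell_0|\le\varepsilon$ such that, on every problem in $\mathcal P(M)$ and for small $\kappa$,*
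$$\Big|T-1-\frac{\tau\kappa}{I_0}\Big|\le\varepsilon\kappa,\qquad\mathcal E\le C_{K,M}\log(2/\varepsilon)\,\kappa .$$
*The same holds when $R_n$ is minimized over all of $\mathbb R^m$.*

The choice $\tau=0$ removes the leading overconfidence. The choice $\tau=-1$, with $\varepsilon$ small, gives a strictly proper loss that is underconfident throughout the class. In both cases the population optimum is exactly the posterior.

In general, $T=1$ is weaker than calibration. For symmetric Gaussian classes the two agree at this order. Let $\bar e_y$ be the projection of $e_y$ onto $V$.

**Corollary 5 (Full calibration).** *Let $K\ge4$, let $Y$ be uniform, and let $x\mid Y\sim N((r^2\bar e_Y,0),r^2I_d)$ on $V\times\mathbb R^{d-k}$, with $r$ in a fixed compact subset of $(0,\infty)$. For small $\kappa$, a last layer trained with CE has $\mathrm{Cal}\ge c\kappa$. For every $\varepsilon>0$, one strictly proper loss has $\mathrm{Cal}\le\varepsilon\kappa$ on all these problems for small $\kappa$.*

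**Theorem 6 (Two or three classes).** *Let $K\in\{2,3\}$. There are absolute constants $M_0$ and $c_0>0$, and one last-layer problem in $\mathcal P(M_0)$ for each $d\ge2k$, with the following property. Every smooth, label-symmetric, strictly proper loss satisfies, for small $\kappa$,*
$$T\ge1+c_0\kappa\qquad\text{and}\qquad\mathrm{Cal}\ge c_0\kappa .$$

The threshold comes from the uniform prediction $z=0$, which temperature scaling fixes. The functions annihilated by $1+\frac12\mathsf D$ scale like $|z|^{-2}$, and $|z|^{-2}$ is locally integrable on $V$ exactly when $K-1\ge3$. The same integrability fact underlies the dimension threshold for Stein's (1956) shrinkage phenomenon.

Impropriety does not evade Theorem 6 unless consistency is also given up. The theorem holds for every label-symmetric loss that is regular on $\mathcal P(M_0)$ (Section S4). Within the FCL family, the proper members fall under the theorem, with the same $c_0$ for every Brier weight. The members with a positive focal exponent violate (2) (Liang et al., 2024), so they fail to recover $\theta^*$ on some problem in the class.

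### 5.3 Core Result 3: the price, and a free coordinate that removes it

The constant-factor loss of efficiency in Theorem 4 cannot be avoided by a better construction.

**Proposition 7 (A necessary price).** *For each $K\ge4$ there is $c_K>0$ with the following property. On the mixture of Corollary 5 with $r=1$, every smooth, label-symmetric, strictly proper loss satisfies, for small $\kappa$,*
$$T\ge1+c_K\kappa\qquad\text{or}\qquad\mathcal E\ge(1+c_K)\,\kappa/2 .$$

An ordinary last layer, however, has $K$ outputs, and the softmax uses only their differences. Write the raw logits as $z+t\mathbf 1$, with $z=Wx\in V$ and $t=\langle w,x\rangle$. A *raw-logit loss* is a function $\ell(z,t,y)$. Now $\theta=(W,w)$ and $\theta^*=(W^*,0)$. Predictions still use $z$ alone, and we keep $\kappa=kd/n$.

**Theorem 8 (Self-calibration at no first-order cost).** *Let $K\ge2$, $M\ge1$ and $\sigma_0,\varepsilon>0$. There is a smooth raw-logit loss that is regular on the last-layer problems in $\mathcal P(M)$ with smoothed features. On all of them it satisfies, for small $\kappa$,*
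$$|T-1|\le\varepsilon\kappa,\qquad|\mathcal E-\kappa/2|\le\varepsilon\kappa,\qquad|\hat W-\hat W_{\mathrm{CE}}|\le\varepsilon\sqrt\kappa .$$

This loss asks the unused output $t$ to fit an oscillating target that it cannot learn. Whatever it gains on the training set is therefore overfitting, and is proportional to $d/n$. The amplitude of the target turns that gain into a confidence penalty of the right size.

### 5.4 What is new, and what is borrowed

Theorem 2 is a tool. Lin et al. (2024) prove a bias expansion of this kind for general estimating equations when $m\ll n^{2/3}$. We use the linear structure of the logits to reach $m\le\kappa_0n$. The CE case of Corollary 3 agrees with classical heuristic shrinkage. Formula (1) is Savage's (1971) representation of a proper loss by a convex function. Using small corrugations to change a squared gradient is the device of Nash (1954) and Kuiper (1955). Measuring capacity by the ability to fit perturbations appears in Ye (1998).

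The contributions are the design criterion (4), its solution (3) within the strictly proper losses, the threshold at four classes, and the results of Section 5.3. We know of no earlier fixed per-example loss with a guarantee of this kind.

## 6. Limitations

The model is well specified and linear in its parameters. The loss depends on the tolerance $\varepsilon$ and on the constants defining the class. The range $\kappa_0$ shrinks with $\varepsilon$, and we have not optimized it. The losses are non-convex and oscillatory, and the theorems concern their global empirical minimizers. Outside Corollary 5, the positive results control the optimal temperature and not the entire reliability curve. Whether a fixed loss can calibrate near or beyond the interpolation threshold remains open.

## 7. Conclusion

Finite-sample overconfidence is not forced by propriety, and posterior distortion is not required to remove it. At leading order it depends on how the gradient noise of the loss varies with the logit scale. A strictly proper loss can neutralize that dependence, for a whole class of problems at once, exactly when there are at least four classes. With access to the mean logit, a fixed loss can do so for any number of classes while keeping the efficiency of cross-entropy.

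## Supplementary material: proofs

### S1. Proofs of Theorem 2 and Corollary 3

In this section constants may depend on $K$, $M$ and the loss. We write $P$ for expectation over a fresh example with $\Delta$ held fixed, and $R'''$ for the third derivative of $R$ at $\theta^*$. The proof of Theorem 2 uses only (P2), regularity and $|\theta^*|\le M$, so it also covers raw-logit losses.

**CE is regular.** By (P2) and Cauchy–Schwarz, there is a constant $B$ such that the event $\max(|X\theta|,|Z|)>B$ carries at most half of $\mathbb E|X(\theta-\theta^*)|^2$, for all $|\theta|\le2M$. On $|z|\le B$, the matrix $J(z)$ is uniformly positive definite on $V$. Taylor's formula for $\mathrm{KL}(q(Z)\|q(X\theta))$ now gives quadratic growth.

**Concentration.** We use Bernstein's inequality: a mean of $n$ independent centered variables with bounded sub-exponential norm exceeds $C(\sqrt{s/n}+s/n)$ with probability at most $e^{-s}$ (Vershynin, 2018, Section 2.8). For any fixed matrix function $B(X,Y)$ and vector function $b(X,Y)$ of norm at most one, it gives the following with probability at least $1-Ce^{-m}$:
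$$\|(P_n-P)X^\top BX\|+|(P_n-P)X^\top b|\le C\sqrt\kappa,\tag{6}$$
$$\sup_{|\theta|\le2M}|\nabla R_n(\theta)-\nabla R(\theta)|\le C\sqrt{\kappa L},\tag{7}$$
$$\sum_{i\in\mathcal I}|X_iu|^2\le CmL|u|^2\quad\text{for all }u\text{ and all }\mathcal I\text{ with }|\mathcal I|=m.\tag{8}$$
For (6), take a union bound over $1/4$-nets of the unit sphere. For (7), add a $\kappa$-net of the ball, which has at most $e^{CmL}$ points; both gradients are $C$-Lipschitz by (6). For (8), apply Bernstein to each of the $\binom nm\le e^{mL}$ subsets and each point of a $1/4$-net.

We also need a second-moment fact. Let $(a_i,b_i)$ be i.i.d. pairs of centered vectors of dimension $O(m)$ whose unit projections have bounded fourth moments. Then
$$\langle P_na,P_nb\rangle\approx n^{-1}\mathbb E\langle a,b\rangle.\tag{9}$$
Indeed, the diagonal terms have total variance $O(m^2/n^3)$. The off-diagonal terms have mean zero and total variance $O(m/n^2)$. Both variances are $O(1/n)$, so Chebyshev's inequality applies.

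**Parts (a) and (b).** Regularity and (7) give
$$0\ge R_n(\hat\theta)-R_n(\theta^*)\ge c|\Delta|^2-C\sqrt{\kappa L}\,|\Delta| .$$
Hence $|\Delta|\le C\sqrt{\kappa L}$, the minimizer is interior, and $\nabla R_n(\hat\theta)=0$. Regularity also gives $Pg=0$ and $H\succeq cI$.

Put $\zeta_i=X_i\Delta$. By (8), the $m$ largest values of $|\zeta_i|^2$ contribute at most $C\kappa^2L^2$ to $P_n|\zeta|^2$, and every other value is at most $C\kappa L^2$. Therefore
$$P_n\big[|\zeta|^2\min(1,|\zeta|)^j\big]\le C(\kappa L^2)^{1+j/2},\qquad j=1,2.\tag{10}$$
The same bounds hold under $P$, by (P2).

Taylor expansion of the stationarity equation gives
$$0=P_ng+\nabla^2R_n(\theta^*)\Delta+P_nX^\top\mathrm{rem},\qquad|\mathrm{rem}|\le C|\zeta|\min(1,|\zeta|).$$
The last term has norm at most $C\kappa L^2$, by Cauchy–Schwarz, (6) and (10). By (6), $\|\nabla^2R_n(\theta^*)-H\|\le C\sqrt\kappa$. This proves (a). Part (b) follows from (a) and (9), since $\kappa^{3/2}L^j=O(\kappa^{4/3})$ for each fixed $j$.

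**Part (c).** Stationarity gives
$$\langle v,\nabla R(\hat\theta)\rangle=-\langle v,P_ng\rangle-(P_n-P)\big\langle Xv,\nabla\ell(Z+\zeta,Y)-\nabla\ell(Z,Y)\big\rangle .$$
The first term is $\approx0$ by Chebyshev's inequality.

Let $\tilde v=Xv\,\mathbf 1\{|Xv|\le C_1\sqrt L\}$, with $C_1$ large enough that $P|Xv-\tilde v|^4\le\kappa^8$. Then $P_n|Xv-\tilde v|^2\le2\kappa^4$ with probability at least $1-1/n$. Replacing $Xv$ by $\tilde v$ in the second term therefore costs $O(\kappa^2)$.

Next expand
$$\langle\tilde v,\nabla\ell(Z+\zeta,Y)-\nabla\ell(Z,Y)\rangle=\tilde v^\top\nabla^2\ell\,\zeta+\tfrac12\nabla^3\ell[\tilde v,\zeta,\zeta]+O\big(\sqrt L\,|\zeta|^2\min(1,|\zeta|)\big).$$
Under $P_n-P$, the quadratic term is $O(\sqrt{\kappa L}\,|\Delta|^2)\approx0$ by (6), and the remainder is $\approx0$ by (10). In the linear term, (6) and (a) let us replace $\Delta$ by $-H^{-1}P_ng$. Thus, by (9),
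$$\langle v,\nabla R(\hat\theta)\rangle\approx\big\langle(P_n-P)X^\top\nabla^2\ell\,\tilde v,\;H^{-1}P_ng\big\rangle\approx n^{-1}\mathbb E[\tilde v^\top\nabla^2\ell\,\Lambda\nabla\ell].$$
Removing the truncation costs $O(\kappa^3)$, by Hölder's inequality. ∎

**Corollary 3.** We have $\langle\hat\theta,\nabla R(\hat\theta)\rangle\approx\langle\theta^*,\nabla R(\hat\theta)\rangle+\langle\Delta,H\Delta\rangle$. Parts (b) and (c), together with $\mathsf D\nabla\ell=\nabla^2\ell\,z$, give the first formula in (5).

For a bounded vector $u$ and $v=H^{-1}u$, Taylor's formula gives
$$\langle u,\Delta\rangle\approx\langle v,\nabla R(\hat\theta)\rangle-\tfrac12R'''[v,\Delta,\Delta].\tag{11}$$
So each bounded linear functional of $\Delta$ is $\approx$ a deterministic number of size $O(\kappa)$.

Now consider the convex function $\phi(s)=R_0(s\hat\theta)$. It satisfies $\phi'(1)=O(|\Delta|)$ and $\phi''(s)=I_0+O(|\Delta|+|s-1|)$. Its minimizer is $1/T$, so $I_0(T-1)=\phi'(1)(1+O(|\Delta|))$. By (11), $\phi'(1)=O(\kappa)$, and the second formula follows.

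For CE, $N=J$ and $\mathbb E\operatorname{tr}[\Lambda_0J]=\operatorname{tr}(H_0^{-1}H_0)=m$. Finally, $2\mathcal E\approx\langle\Delta,H_0\Delta\rangle\approx\kappa$ by (b). ∎

### S2. Proof of Proposition 1, and two averaging lemmas

In Sections S2, S3 and S5, the constants $C,c$ depend only on the problem class. Constants in $O(\cdot)$ may also depend on $\delta,\rho,\Phi$, but never on $\omega$, $m$, $n$ or the individual problem. Constants in $\approx$ may depend on $\omega$, which is fixed before $\kappa_0$ and $n_0$.

**Proof of Proposition 1.** Smoothness, symmetry and the uniform bound follow from (3).

Let $G(q)=\sum_jq_j\log q_j+\Psi(\log q)$. Since $\sum_j\partial_j\Psi=0$,
$$\sum_y\eta_y\ell(z,y)=-G(q)-\langle\nabla G(q),\eta-q\rangle .$$
The conditional regret is therefore the Bregman divergence of $G$. For $\xi\in V$,
$$\nabla^2G[\xi,\xi]=\sum_j\frac{\xi_j^2}{q_j}+\nabla^2\Psi[\xi/q,\xi/q]-\sum_j\partial_j\Psi\,\frac{\xi_j^2}{q_j^2}.$$
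On the support of $\Psi$ the $q_j$ are bounded below, $\nabla\Psi=O(1/\omega)$, and
$$\nabla^2\Psi\succeq-\nu\sum_{i<j}b_{ij}e_{ij}e_{ij}^\top-O(1/\omega)I .$$
The $b_{ij}$ do not depend on $\nu$. Taking $\nu$ small and then $\omega$ large gives $\nabla^2G[\xi,\xi]\ge\frac12\sum_j\xi_j^2/q_j$, which is the regret bound.

For any smooth $b$, and $S=S_{ij}$,
$$\sum_{y\in\{i,j\}}q_y\,\tfrac12\mathsf D\Big(\frac{b^2}{q_y^2}\Big)=\tfrac12S\,\mathsf D(b^2)+b^2\,\mathsf DS=\frac{\mathsf D(b^2S^2)}{2S}.\tag{12}$$
Consequently
$$\bar N=J+\sum_{i<j}\frac{(1+\frac12\mathsf D)(\chi^2a_{ij})}{S_{ij}}\,e_{ij}e_{ij}^\top.\tag{13}$$
The operator $1+\frac12\mathsf D$ annihilates $|z|^{-2}$, and it maps $\int_0^12s\,f(sz)\,ds$ to $f(z)$. Hence $(1+\frac12\mathsf D)a_{ij}=-(1-\tau)(q_i+q_j)$. Since $(q_i+q_j)/S_{ij}=q_iq_j$, formula (13) equals $\tau J$ on the annulus where $\chi=1$. ∎

A *ripple of order $j$* is a fixed finite sum of terms $\omega^ia(z)\Theta(\omega z)$ with $i\le j$. Here $a\in C_c^\infty(V)$, and $\Theta$ is smooth, $\mathbb Z^K$-periodic, invariant under common shifts, and of mean zero. Differentiation raises the order by one. Multiplication by a fixed smooth function preserves it.

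**Lemma S1 (Ripples average out).** *If $F$ is as in (P3) and $U$ is a ripple of order $j$, then $\mathbb E[F\,U(Z)]=O(\omega^{j-2})$. If $U$ is matrix-valued, then $\mathbb E\operatorname{tr}[\Lambda_0U(Z)]=O(m\,\omega^{j-2})$.*

*Proof.* The Fourier series of $\Theta$ converges absolutely, and its frequencies $\mu$ lie in $(\mathbb Z^K\cap V)\setminus\{0\}$. Write $a(z)=\int\hat a(\xi)e^{i\langle\xi,z\rangle}d\xi$. By (P3), each mode contributes at most
$$\int\frac{M|\hat a(\xi)|}{1+|\xi+2\pi\omega\mu|^2}\,d\xi\le\frac{2M}{\omega^2}\int(1+|\xi|^2)|\hat a(\xi)|\,d\xi .$$
For the second claim, diagonalize $H_0$. This writes $\Lambda_0$ as a sum of $m$ terms $(Xu)(Xu)^\top$ with unit $u$ and bounded coefficients. ∎

The next lemma passes from the slope of $R$ to the temperature, which is defined through $R_0$. Let $\bar H,\bar\Lambda$ be the Hessian and leverage of a reference loss. This is $\ell_0$ for losses on $V$, and $\ell_0+t^2/2$ for raw-logit losses. In the latter case $Z$ stands for $(Z,0)$, and $H_0$ is extended by zero to the coordinate $w$.

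**Lemma S2 (Transfer).** *Consider regular losses indexed by $\omega$. Suppose that $\|H-\bar H\|=O(\omega^{-2})$ and $\|R'''-R_0'''\|=O(\omega^{-1})$. Suppose also that $|\nabla\ell|=O(1)$ and $\|\nabla^2\ell\|=O(\omega)$ at the true logits. Then, for large $\omega$,*
$$
\begin{aligned}
I_0(T-1)&\approx n^{-1}\mathbb E\big[Z^\top\nabla^2\ell\,\bar\Lambda\nabla\ell+\nabla_z\ell^\top\Lambda_0\nabla_z\ell\big]+O(\kappa/\omega),\\
2\mathcal E&\approx n^{-1}\mathbb E\big[\nabla_z\ell^\top\Lambda_0\nabla_z\ell\big]+O(\kappa/\omega).
\end{aligned}
$$

*Proof.* Put $v=H^{-1}H_0\theta^*$. Since $H_0\theta^*=\bar H\theta^*$, we have $v=\theta^*+O(\omega^{-2})$. Taylor's formula and (11) give
$$\langle\hat\theta,\nabla R_0(\hat\theta)\rangle\approx\langle v,\nabla R(\hat\theta)\rangle+\langle\Delta,H_0\Delta\rangle+\tfrac12\big(R_0'''[\theta^*]-R'''[v]\big)[\Delta,\Delta].$$
The last quadratic form has norm $O(1/\omega)$, so it contributes $O(\kappa/\omega)$ by Theorem 2(b).

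Evaluate the first term by Theorem 2(c). Replacing $v$ by $\theta^*$ and $H$ by $\bar H$ in that formula costs $O(\kappa\cdot\omega\cdot\omega^{-2})$.

The middle term is $\approx2\mathcal E$. Evaluate it by Theorem 2(b), again replacing $H$ by $\bar H$. Corollary 3 completes the proof. ∎

### S3. Proof of Theorem 4

We choose the parameters in the order $\rho,\delta,\Phi,\omega$. By Proposition 1 and the regularity of CE, the loss is regular on $\mathcal P(M)$.

**The hypotheses of Lemma S2.** The difference $\ell_1=\ell-\ell_0$ is a ripple of order $-1$. This gives the required bounds on $\nabla\ell$ and $\nabla^2\ell$.

By (2), $\sum_yq_y\nabla\ell_1=0$. Differentiating once expresses $\sum_yq_y\nabla^2\ell_1$ through first derivatives of $\ell_1$, so it is a ripple of order $0$. Differentiating twice shows that $\sum_yq_y\nabla^3\ell_1$ is a ripple of order $1$. Lemma S1 then gives $\|H-H_0\|=O(\omega^{-2})$ and $\|R'''-R_0'''\|=O(\omega^{-1})$. Hence
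$$I_0(T-1)\approx n^{-1}\mathbb E\operatorname{tr}[\Lambda_0N(Z)]+O(\kappa/\omega).$$

**Averaging.** Up to a ripple of order $-1$,
$$\nabla\ell_1(z,y)=-\sum_{i<j}b_{ij}\,\Phi''\big(\omega(z_i-z_j)\big)\frac{(e_{ij})_y}{q_y}\,e_{ij}.$$
On the torus, the functions $\Phi''(z_i-z_j)$ have mean zero and are orthonormal. To see orthogonality, take two distinct pairs and integrate a coordinate that belongs to only one of them.

It follows that $\nabla\ell\nabla\ell^\top-\bar Q_y$ is a ripple of order $0$, plus a compactly supported function of $C^1$ norm $O(1/\omega)$. So $N-\bar N$ is a ripple of order $1$ plus $O(1/\omega)$. By Lemma S1, we may replace $N$ by $\bar N$ above at a cost of $O(\kappa/\omega)$.

**The cutoffs.** On the support of $\chi$ we have $0<a_{ij}\le12\rho^2/|z|^2$, and $S_{ij}\ge1$ everywhere. By (13),
$$\|\bar N-\tau J\|\le C\rho^2\delta^{-2}\,\mathbf 1\{|z|\le2\delta\}+C\,\mathbf 1\{|z|\ge\rho\}.$$
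Apply (P3) to the first term, and (P2) with Cauchy–Schwarz to the second. Since $\mathbb E\operatorname{tr}[\Lambda_0J]=m$,
$$\big|\mathbb E\operatorname{tr}[\Lambda_0\bar N(Z)]-\tau m\big|\le Cm\big(\rho^2\delta^{k-2}+e^{-c\rho^2}\big).$$

Take $\rho^2$ to be a large multiple of $\log(2/\varepsilon)$. Because $k\ge3$, we can next choose $\delta$ so that the right side is at most $\varepsilon I_0m/3$ throughout the class. Then choose $\Phi$ as Proposition 1 requires, take $\omega$ large, and finally choose $\kappa_0$ and $n_0$. This proves the temperature bound.

**Excess risk.** We have $\|\sum_yq_y\bar Q_y\|\le C(1+\rho^2/|z|^2)$. By (P3) and $k\ge3$, $\mathbb E[\operatorname{tr}\Lambda_0/|Z|^2]\le Cm$. Lemmas S1 and S2 therefore give $\mathcal E\le C\rho^2\kappa$.

**Removing the constraint.** By regularity and (7), the empirical CE risk on the sphere $|\theta-\theta^*|=M$ exceeds its value at $\theta^*$ by a constant $c>0$. Convexity extends this bound to the exterior of the sphere. Once $\sup|\ell-\ell_0|<c/2$, every unconstrained minimizer of $R_n$ lies in $|\theta|\le2M$. ∎

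### S4. Proofs of Corollary 5, Theorem 6 and Proposition 7

**A symmetric family.** For $r>0$ and $\beta\in\{0,1\}$, put $s(z)^2=|z|/(|z|+\beta)$. Let $(Z,Y)$ have density $\varrho_y(z)$, where
$$s(z)^2\varrho_y(z)=e^{z_y}\pi(z),\qquad\pi(z)\propto\exp\Big(-\frac{|z|^2/2+\beta|z|}{r^2}\Big).$$
The features are $x=(Z,\;r\,s(Z)\,\xi)$, with $\xi\sim N(0,I_{d-k})$ independent of $(Z,Y)$. Then $W^*=(I,0)$. The case $\beta=0$ is the mixture of Corollary 5. We use $\beta=1$ only when $K=3$.

These problems lie in $\mathcal P(M)$ with $M$ independent of $d$. Conditions (P1) and (P2) are immediate. For (P3), take the conditional mean given $Z$ of a product of two or three linear forms in $x$. It is a homogeneous polynomial of degree two or three, plus $s^2$ times a polynomial. Multiplied by $\sum_y\varrho_y$, it becomes a bounded Lipschitz function with Gaussian decay. When $\beta=1$, its second derivatives are $O(1/|z|)$ near zero, which is integrable in the plane. The function thus lies in $W^{2,1}$, and both parts of (P3) follow.

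Every smooth strictly proper loss is regular on this family. The risk of $W=(A,B)$ depends only on $(A,BB^\top)$, so it suffices to treat $d=2k$. Strict propriety makes $W^*$ the unique minimizer. The conditional Hessian is $\sum_yq_y\nabla^2\ell=J\,\nabla^2G\,J\succeq0$, where $G$, the negative Bayes risk, is strictly convex. Since $\nabla G$ is injective, the constant rank theorem shows that $\nabla^2G$ is nonsingular on some open set. Hence $H\succ0$, and compactness gives quadratic growth.

**Lemma S3 (Only the temperature is miscalibrated).** *Train on this family with a label-symmetric regular loss. Let $h(z,y)$ be $C^3$, with derivatives of polynomial growth, and suppose $\sum_yq_yh(z,y)=0$. Then*
$$\mathbb E\,h(\hat Wx,Y)\approx-(T-1)\,\mathbb E[Z_Y\,h(Z,Y)].\tag{14}$$
*Up to the error in $\approx$, we have $\mathrm{Cal}\ge c|T-1|$, and also $\mathrm{Cal}\le C|T-1|$ when $\beta=0$. Here $c$ and $C$ do not depend on the loss.*

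*Proof.* Write $\hat W=(A,B)$. By (11) and Theorem 2, $A-I$ and $BB^\top$ are $\approx$ deterministic matrices of size $O(\kappa)$. The formulas for those matrices are invariant under relabeling, so the matrices commute with all permutations and are scalar on $V$. Thus $A\approx(1+\alpha)I$ and $BB^\top\approx\sigma^2I$, with $\alpha,\sigma^2=O(\kappa)$. Taylor expansion gives
$$\mathbb E\,h(\hat Wx,Y)\approx\alpha\,\mathbb E[\mathsf Dh]+\tfrac12\sigma^2r^2\,\mathbb E[s^2\operatorname{tr}\nabla^2h].$$

Applying $\mathsf D$ to $\sum_ye^{z_y}h=0$ gives $\mathbb E[\mathsf Dh]=-\mathbb E[Z_Yh]$. For the second term, integrate by parts twice, using
$$\operatorname{tr}\nabla^2(e^{z_y}\pi)=e^{z_y}\big(|\bar e_y|^2\pi+\operatorname{tr}\nabla^2\pi\big)-2r^{-2}z_y\varrho_y .$$
The bracket does not depend on $y$, so it drops out against $h$. Hence
$$\mathbb E\,h(\hat Wx,Y)\approx-(\alpha+\sigma^2)\,\mathbb E[Z_Yh].$$
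For $h=\mathsf D\ell_0$ we have $-\mathbb E[Z_Yh]=I_0$. Corollary 3 then gives $T-1\approx\alpha+\sigma^2$, which proves (14).

For the lower bound on $\mathrm{Cal}$, take $h=\langle q,q-e_y\rangle$. The left side of (14) is at most $\mathrm{Cal}$ in absolute value, and
$$-\mathbb E[Z_Yh]=\mathbb E\sum_{i<j}q_iq_j(q_i-q_j)(Z_i-Z_j)>0.$$

If $\beta=0$, then $\hat z=\hat Wx$ given $Y=y$ is Gaussian, with mean $r^2A\bar e_y$ and covariance $r^2Q$, where $Q=AA^\top+BB^\top$. The true logit of class $y$ given $\hat z$ is therefore
$$\bar e_y^\top A^\top Q^{-1}\hat z-\tfrac12r^2\,\bar e_y^\top A^\top Q^{-1}A\bar e_y .$$
Here $A^\top Q^{-1}\approx I/T$, and the second term is $\approx$ a number independent of $y$. The softmax is Lipschitz, so the upper bound follows. ∎

**Proof of Corollary 5.** Combine Lemma S3 with Corollary 3 for CE, and with Theorem 4 at $\tau=0$ for the corrugated loss. ∎

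**The temperature on this family.** Set $r=1$, and let $\ell$ be label-symmetric, regular, and satisfy (2). Define the positive numbers
$$\gamma_1=\mathbb E[s^2\langle\nabla\ell,\nabla\ell_0\rangle],\qquad\gamma_2=\langle\theta^*,H\theta^*\rangle=\mathbb E[\mathsf D\ell\;\mathsf D\ell_0].$$
The Hessian $H$ is block diagonal in $(A,B)$. By symmetry and (2), its $B$-block is $(\gamma_1/k)I$. Thus $\Lambda=(k/\gamma_1)s^2|\xi|^2I+O(|Z|^2)$, and Corollary 3 gives
$$\langle\hat\theta,\nabla R(\hat\theta)\rangle\approx\kappa\,\mathbb E[s^2\operatorname{tr}N]/\gamma_1 .$$
By (14) with $h=\mathsf D\ell$, the left side is also $\approx(T-1)\gamma_2$.

Integrating (4) by parts against $s^2\varrho_y$ gives $\mathbb E[s^2\operatorname{tr}N]=\frac12\mathbb E[s^2\Omega|\nabla\ell|^2]$, with weight
$$\Omega(z,y)=2-k-\mathsf D\log(s^2\varrho_y)=2-k+|z|^2+\beta|z|-z_y .$$
We conclude that
$$T-1\approx\kappa\,\frac{\mathbb E[s^2\Omega|\nabla\ell|^2]}{2\gamma_1\gamma_2}.\tag{15}$$

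**Proof of Theorem 6.** On $V$ we have $|z_y|\le\sqrt{k/K}\,|z|$. For $K=2$, take $\beta=0$, which gives $\Omega\ge7/8$. For $K=3$, take $\beta=1$, which gives $\Omega\ge|z|/6$. In both cases
$$C_1=\mathbb E[s^2/\Omega]\qquad\text{and}\qquad C_2=\mathbb E\big[|Z|^4/(s^2\Omega)\big]$$
are finite absolute constants. Since $|\nabla\ell_0|^2\le2$, Cauchy–Schwarz gives
$$\gamma_i^2\le2C_i\,\mathbb E[s^2\Omega|\nabla\ell|^2],\qquad i=1,2.$$
The ratio in (15) is therefore at least $1/(4\sqrt{C_1C_2})$, whatever the loss. Lemma S3 gives the bound on $\mathrm{Cal}$. ∎

This argument used propriety only through regularity and (2), and regularity on the whole class already implies (2). To see this, take $x=(Z,\xi)$ and perturb a Gaussian density for $Z$ by a small, smooth, compactly supported function of integral zero. For $M_0$ large, these problems stay in $\mathcal P(M_0)$. Stationarity of $W^*$ on all of them forces $\big(\sum_yq_y\nabla\ell\big)z^\top$ to be constant in $z$. It vanishes at $z=0$, so it vanishes everywhere. This proves the extension stated after Theorem 6.

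**Proof of Proposition 7.** Take $\beta=0$ and put $e=\mathbb E|\nabla\ell_0|^2$. Multiply $\ell$ by a positive constant so that $\gamma_1=e$, and set $\upsilon^2=\mathbb E|\nabla\ell-\nabla\ell_0|^2$. Then $\mathbb E|\nabla\ell|^2=e+\upsilon^2$, and Theorem 2(b) gives
$$2\mathcal E\approx\kappa(1+\upsilon^2/e).$$

For CE, $\mathbb E[\Omega|\nabla\ell_0|^2]=2\,\mathbb E\operatorname{tr}J=2e$. Choose a constant $B_0$ with $\mathbb E[\min(\Omega,B_0)|\nabla\ell_0|^2]\ge e$. The function $\min(\Omega,B_0)$ is bounded, so for $\upsilon\le1$,
$$\mathbb E[\Omega|\nabla\ell|^2]\ge e-C_K\upsilon,\qquad\gamma_2\le C_K .$$
If $\upsilon\le\min(1,e/(2C_K))$, then (15) gives the first alternative. Otherwise the formula for $\mathcal E$ gives the second. ∎

### S5. Proof of Theorem 8

**The loss.** Put $S=S_{12}$. Take a smooth cutoff $\chi:V\to[0,1]$ with $|\mathsf D\chi|\le C$. It equals one when $|z_1-z_2|\ge2\delta$ and $|z|\le\rho$, and it vanishes when $|z_1-z_2|\le\delta$ or $|z|\ge2\rho$. Define
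$$a(z)=1+2k\int_1^{2\rho/|z|}S(sz)\,\frac{ds}s,\qquad b=\frac{\chi\sqrt a}{S},$$
$$f(z,y)=\sqrt2\,b(z)\cos\big(2\pi\omega(z_1-z_2)\big)\frac{(e_{12})_y}{q_y(z)},$$
$$\ell(z,t,y)=\ell_0(z,y)+\tfrac12t^2-f(z,y)\sin t .$$
This loss is smooth. Also $f$ is a ripple of order $0$, $\sum_yq_yf=0$, and $\mathsf Da=-2kS$.

**Regularity.** Let $\Sigma=\mathbb E\,xx^\top$ and $\mu=2\pi\omega W^\top e_{12}$. Then
$$R(W,w)-R(W^*,0)=R_0(W)-R_0(W^*)+\tfrac12w^\top\Sigma w-\mathbb E[F(x)\cos\langle\mu,x\rangle],$$
where
$$F(x)=\sqrt2\,\sin\langle w,x\rangle\;b(Wx)\sum_y(e_{12})_y\,\frac{q_y(W^*x)-q_y(Wx)}{q_y(Wx)}.$$
On the parameter ball, $F$ and its derivative in any unit direction have $L^2$ norm $O(|w|\,|W-W^*|)$. We distinguish two cases.

- If $|W^\top e_{12}|\ge\omega^{-1/2}$, integrate by parts along $\mu$ in the Gaussian summand of $x$. This gains a factor $O(1/|\mu|)=O(\omega^{-1/2})$.
- Otherwise, $F$ vanishes outside the event $|e_{12}^\top Wx|\ge\delta$, which has probability $O(1/\omega)$. Cauchy–Schwarz gains the same factor.

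The last expectation is therefore $O(\omega^{-1/2}|w|\,|W-W^*|)$. For large $\omega$ it is absorbed by the quadratic growth of the other terms, so $\ell$ is regular.

**The hypotheses of Lemma S2.** At $t=0$ we have $\nabla\ell=(q-e_y,-f)$ and $\|\nabla^2\ell\|=O(\omega)$. Consider the second and third derivatives of $f\sin t$ at $t=0$, averaged over $y\sim q$. Only $\sum_yq_y\nabla f$ and $\sum_yq_y\nabla^2f$ survive. Differentiating $\sum_yq_yf=0$ shows that these are ripples of orders $0$ and $1$. Lemma S1 gives the required bounds on $H-\bar H$ and $R'''-R_0'''$.

**Efficiency.** Since $\nabla_z\ell=\nabla\ell_0$ at $t=0$, we have $\mathbb E[\nabla_z\ell^\top\Lambda_0\nabla_z\ell]=kd$. Lemma S2 gives $2\mathcal E\approx\kappa+O(\kappa/\omega)$.

The $W$-part of $g$ is the same as for CE, and $\bar H$ is block diagonal. Moreover $|P_ng|=O(\sqrt\kappa)$ by (6). Theorem 2(a), applied to both losses, gives
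$$|\hat W-\hat W_{\mathrm{CE}}|\le O(\sqrt\kappa/\omega^2)+C_\ell\,\kappa L^2 .$$

**Temperature.** Here $\bar\Lambda=\operatorname{diag}(\Lambda_0,\;x^\top\Sigma^{-1}x)$, and $\nabla^2\ell\,(Z,0)=(JZ,-\mathsf Df)$. The $z$-block contributes nothing to the first term of Lemma S2, because $\sum_yq_y(q-e_y)=0$. The $t$-block contributes
$$\mathbb E\Big[x^\top\Sigma^{-1}x\sum_yq_y\,\tfrac12\mathsf D(f^2)\Big].$$
The function $f^2$ equals $b^2(e_{12})_y^2/q_y^2$ plus a ripple of order $0$. Using Lemma S1, identity (12) and $\mathbb E\,x^\top\Sigma^{-1}x=d$, we obtain
$$I_0(T-1)\approx\frac1n\,\mathbb E\Big[x^\top\Sigma^{-1}x\Big(k+\frac{\mathsf D(\chi^2a)}{2S}\Big)\Big]+O(\kappa/\omega).$$

The inner bracket equals $k(1-\chi^2)+a\,\mathsf D(\chi^2)/(2S)$. It vanishes when $|z_1-z_2|\ge2\delta$ and $|z|\le\rho$. On the support of $\chi$ we have $a\le Ce^{C\rho}\log(4\rho/|z|)$. Apply (P2) to the region $|Z|\ge\rho$, and (P3) to the remaining slab. The expectation is then bounded in absolute value by
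$$Cd\,\big(e^{C\rho-c\rho^2}+e^{C\rho}\,\delta\log(\rho/\delta)\big).$$
Choose $\rho$ large, then $\delta$ small, then $\omega$ large, and finally $\kappa_0$ and $n_0$. All three claims follow. ∎
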